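# On the Size of the Table in Approximation Algorithms for the 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many partial solutions an item-by-item dynamic program must keep to approximate the 0-1 knapsack problem with relative error $\epsilon$. Given the usual factor-two estimate of the optimum, a table of $O(1/\epsilon^{5/4})$ entries suffices, up to factors polylogarithmic in $1/\epsilon$ and the capacity $b$. The constructions of Lawler and Chan give the exponents $2$ and $3/2$. Two lower bounds are also proved. A table that holds a lightest set for each scaled profit needs $\Omega(1/\epsilon^2)$ scaled profits in the worst case, under any scaling, if it is to serve four capacities. Any priority branching algorithm, even a randomized and fully adaptive one, needs width $\min(b,1/\epsilon)$ up to logarithmic factors. This is tight up to such factors for subset-sum and for $b\le 1/\epsilon$. In general the gap between the exponents $1$ and $5/4$ remains open.

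**Key Words.** Knapsack problem, subset-sum problem, scaled profit space, lower bounds.

## 1 Introduction

Let the items $N=\{1,\dots,n\}$ have positive integer profits $p_j$ and weights $w_j\le b$. Write $p(S)$ and $w(S)$ for the totals of a set $S$, and for an integer $0\le c\le b$ put

$$P^\star(c)=\max\{p(S): S\subseteq N,\ w(S)\le c\}. \tag{1}$$

The 0-1 knapsack problem (KP) asks for $P^\star=P^\star(b)$. A number $P_0$ with $P_0\le P^\star\le 2P_0$ can be found in linear time [9], and we assume that one is given.

Ibarra and Kim [7] run a dynamic program on the large items, with profits divided by a factor $K$, and complete each table entry greedily with small items. In Lawler's version [9] the table has $O(P^\star/K)=O(1/\epsilon^2)$ entries. Liu [11] rounded some profits up and others down to obtain $P_0/K=C/\epsilon^{1+\delta}$ with $\delta<1$ depending on $b$, and noted that he had no problem-independent bound. His parameters satisfy $C=8^\delta b^{1-\delta}$, so this size is at least $\min(b,8/\epsilon)/\epsilon$. Chan [2] used several scaling factors in turn, which in the present terms gives $\delta=1/2$ up to logarithms.

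The running time has since been reduced to $\tilde O(n+1/\epsilon^2)$ [3, 12], and to $\tilde O(n+1/\epsilon^\rho)$, where $\rho$ is the exponent of $(\min,+)$-convolution [5]. Those algorithms merge many separate tables, so they do not determine how small a single table can be.

Alekhnovich et al. [1] formalized this size as the width of a priority branching tree. When all branches use the same order of items, they proved lower bounds of $\Omega(2^{n/2}/\sqrt n)$ for exact solution and $\Omega((1/\epsilon)^{1/3.17})$ for approximation. Li and Liu [10] raised the first to about $2^{0.69n}$.

We prove three results.

* The value $\delta=1/4$ is attainable for every instance, with $b$ entering only through logarithmic factors (Theorem 1).
* No $\delta<1$ is attainable for all instances by a table of the Ibarra-Kim type that serves four capacities, whatever the partition and the scaling (Theorem 2). The same holds for one capacity if each item is classified and scaled without looking at the others.
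* Every priority branching algorithm needs width $2^n/n^8$ for exact solution, and $\min(b,1/\epsilon)$ up to logarithms for approximation (Theorem 3). Here the algorithm may be randomized and each branch may choose its own order.

The idea of the algorithm is to round every profit both up and down. For a fixed solution the errors can be made to cancel. A dynamic program, however, tends to select the sets whose errors do not cancel. We prevent this by charging each entry a penalty, measured in units of weight, that is exponential in its accumulated error.

Section 2 contains two lemmas on rounding. Section 3 gives the algorithm, and Section 4 the lower bounds.

## 2 Preparation

The first lemma is a form of Chan's covering lemma [2].

**Lemma 1** *Let $H\ge2$, $0<\eta\le1$ and $r=\lceil (4/\eta)\ln(2H/\eta)\rceil$. There are $g_1,\dots,g_r\in[1,2]$ such that every real $x\in[2,H]$ is within $\eta$ of a multiple of some $g_i$.*

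**Proof:** Choose the numbers $1/g_i$ independently and uniformly in $[1/2,1]$. For $x\ge2$, the number $x/g_i$ is uniform on an interval of length $x/2\ge1$. It is therefore within $\eta/4$ of an integer with probability at least
$$\frac\eta2\cdot\frac{\lfloor x/2\rfloor}{x/2}\ge\frac\eta4,$$
and then $x$ is within $\eta/2$ of a multiple of $g_i$.

Consider the points $2+t\eta$ with integer $0\le t\le\lceil (H-2)/\eta\rceil$. There are at most $H/\eta$ of them. With probability at least $1-(H/\eta)e^{-r\eta/4}\ge1/2$, each is within $\eta/2$ of a multiple of some $g_i$. Every $x\in[2,H]$ is within $\eta/2$ of one of these points. ∎

The *neighbors* of a real number $z$ in the grid $g\mathbb Z$ are $g\lfloor z/g\rfloor$ and $g\lceil z/g\rceil$.

**Lemma 2** *Let $0<g\le G$, and let $z$ have distance $\theta$ from $g\mathbb Z$. There is a random neighbor $z+\xi$ of $z$ such that*
$$\mathbf E\,e^{\xi/G}\le 1+\frac v{G^2},\qquad \mathbf E\,e^{-\xi/G}\le 1+\frac v{G^2},\qquad\text{where } v=\theta(g-\theta).$$

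**Proof:** Choose the probabilities so that $\mathbf E\xi=0$. Then $\mathbf E\xi^2=v$. Now use $e^x\le1+x+x^2$ for $|x|\le1$. ∎

We call $v$ the *variance* of the rounding. It is at most $\min(\theta g,\,g^2/4)$.

## 3 Algorithm

Let $0<\epsilon\le1/2$. Call item $j$ "large" if $p_j>\epsilon P_0$, and "small" otherwise. A feasible set contains at most $k=\min(n,\lceil2/\epsilon\rceil)$ large items. Put

$$\ell=4\ln(b+1)+9,\quad \lambda=\ln\frac{64k\ell}{\epsilon},\quad G=\frac{\epsilon P_0}{\ell},\quad K=\frac{G}{32k^{1/4}\lambda^{1/2}}. \tag{2}$$

Apply Lemma 1 with $\eta=k^{-1/2}$ and $H=2P_0/K$. Since $2H/\eta\le2\lambda^{1/2}e^\lambda\le e^{2\lambda}$, we obtain $r\le8\lambda\sqrt k+1$ scaling factors $K_i=g_iK\in[K,2K]$. Assign each large item to the first class $i$ for which its profit is within $\eta K$ of a multiple of $K_i$. The classes are processed in the order $1,\dots,r$.

We keep one row of the table for each *price* $\Lambda=2^t/8$, where $t$ is an integer and $0\le t\le\log_2(b+1)$. While class $i$ is processed, the cells of a row are the multiples of $K_i$ in $[-6G,\,2P_0+6G]$. A cell holds at most one set, which need not be feasible. The *cost* of a set $Y$ in cell $s$ is

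$$w(Y)+\Lambda e^{(s-p(Y))/G}. \tag{3}$$

Initially cell $0$ holds the empty set. There are two kinds of steps.

(a) *Processing item $j$.* A set $Y$ held in cell $s$ is offered to $s$ again, and $Y\cup\{j\}$ is offered to both neighbors of $s+p_j$.

(b) *Passing to the next class.* A set held in cell $s$ is offered to both neighbors of $s$ in the new grid.

After each step every cell keeps the cheapest set offered to it. At the end, each set that fits is completed with small items in order of non-increasing density, until the next one does not fit.

To analyze the table, fix an integer $0\le c\le b$. Let $F(c)$ be the largest profit of a set of large items with weight at most $c$. Among these sets choose $X$ to maximize
$$(c+1-w(X))\,e^{p(X)/(4G)},$$
and put $\Delta=c+1-w(X)$. Then $1\le\Delta\le b+1$. Comparison with a set attaining $F(c)$ gives

$$p(X)\ge F(c)-4G\ln(b+1). \tag{4}$$

Every set $Z$ of large items satisfies $c+1-w(Z)\le\Delta e^{(p(X)-p(Z))/(4G)}$. This follows from the choice of $X$ if $w(Z)\le c$, and otherwise the left side is not positive. Therefore

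$$w(X)-w(Z)\le\Delta\big(e^{(p(X)-p(Z))/(4G)}-1\big). \tag{5}$$

Take the row with $\Delta/16<\Lambda\le\Delta/8$. We follow one occupied cell $s$ through the computation, starting with $s=0$. Let $Y$ be the set it holds, and let $X'$ be the part of $X$ already processed. Define

$$d=s-p(Y),\qquad m=p(X')-s,$$
$$A=e^{d/G}+e^{m/G}+e^{-m/G},\qquad \Psi=w(Y)-w(X')+\Lambda A.$$

Initially $\Psi=3\Lambda\le3\Delta/8$.

We first bound $A$ whenever $\Psi\le\Delta$. The set $Z=Y\cup(X\setminus X')$ has $p(X)-p(Z)=d+m$, and the arithmetic-geometric mean inequality gives $e^{(d+m)/(2G)}\le A/2$. By (5),
$$\Lambda A=\Psi+w(X')-w(Y)\le\Psi+\Delta\big(\sqrt{A/2}-1\big)\le\Delta\sqrt{A/2}.$$
As $\Lambda>\Delta/16$, we conclude that

$$\Psi\le\Delta\quad\Longrightarrow\quad A\le128,\quad |m|\le5G,\quad d+m\le9G. \tag{6}$$

Now suppose that $\Psi\le\Delta$ before a step. If the step processes an item outside $X$, stay in the same cell. Since $Y$ is offered to it again, $\Psi$ does not increase.

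Otherwise the step processes an item $j\in X$, or it changes the class. Apply Lemma 2 to $z=s+p_j$ in the first case, and to $z=s$ and the new grid in the second. Both neighbors of $z$ are cells of the row, because $|m|\le5G$, the grid spacing is at most $G$, and $0\le p(X')\le 2P_0$ at all times.

The set offered to $z+\xi$ has $d+\xi$ in place of $d$ and $m-\xi$ in place of $m$. The difference $w(Y)-w(X')$ is unchanged. Hence, for at least one neighbor, $\Psi$ grows by at most

$$\Lambda A\,\frac v{G^2}\le16\Delta\,\frac v{G^2}, \tag{7}$$

where $v$ is the variance of the rounding. Move to that neighbor. Replacing the offered set by the set that the cell keeps does not increase (3), and so does not increase $\Psi$.

Each of the at most $k$ items of $X$ has variance at most $2\eta K^2$. Each change of class has variance at most $K^2$. The total is at most

$$(2k\eta+r)K^2\le11\lambda\sqrt k\,K^2\le G^2/32. \tag{8}$$

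By induction, (7) and (8) give $\Psi\le3\Delta/8+\Delta/2<\Delta$ throughout.

At the end $X'=X$, so $w(Y)<w(X)+\Delta=c+1$. Since weights are integers, (4) and (6) yield

$$w(Y)\le c,\qquad p(Y)\ge F(c)-G\ell=F(c)-\epsilon P_0. \tag{9}$$

Finally, split an optimal set for any capacity $c\le b$ into its large part $O_L$ and its small part $O_S$. Apply (9) with capacity $w(O_L)$. The resulting set leaves room at least $w(O_S)$. The greedy completion falls short of the fractional optimum by at most one small item, so it adds at least $p(O_S)-\epsilon P_0$. There are $O(\ell)$ rows of $O(P_0/K)$ cells each, and we have proved the following.

**Theorem 1** *Let $0<\epsilon\le1/2$ and $P_0\le P^\star\le2P_0$. With the parameters (2), the table never has more than*
$$O\!\left(\frac{k^{1/4}\ell^2\lambda^{1/2}}{\epsilon}\right)=O\!\left(\frac{\log^2(2b)}{\epsilon^{5/4}}\sqrt{\log\frac{\log(4b)}{\epsilon}}\right)$$
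*entries. For every $c\le b$, some final entry, completed greedily with small items, has weight at most $c$ and profit at least $P^\star(c)-2\epsilon P^\star$.*

## 4 Lower Bounds

### 4.1 Tables indexed by a scaled profit

An *Ibarra-Kim table* is specified by a set $T\subseteq N$, a scaled profit $q_j$ for each $j\in T$, and an order of $N\setminus T$. These choices may depend on the whole instance, and the $q_j$ may be arbitrary real vectors of a common dimension.

For each value taken by $q(S)=\sum_{j\in S}q_j$ on the sets $S\subseteq T$ with $w(S)\le b$, the table holds a lightest set of that value. Let $R$ be the number of values. For nonnegative integers $q_j$, it is at most one more than the largest feasible scaled profit.

A *candidate* consists of an entry, an initial segment of $N\setminus T$, and at most one further item of $N\setminus T$. The table *serves* $c$ if some candidate has weight at most $c$ and profit at least $P^\star(c)-\epsilon P^\star$.

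We may assume that each entry minimizes the key $(w(S),-p(S),\sum_{j\in S}2^j)$ lexicographically among the sets of its value, since this can only improve the candidates. We also order the vectors $q_j$ lexicographically, so that each nonzero one has a sign.

**Lemma 3** *Let $S$ and $S'$ be entries. Every item of $S\triangle S'$ has $q_j\ne0$. If $I\subseteq S\setminus S'$ and $J\subseteq S'\setminus S$ have $h$ items each, all of the same sign, and $w(I\cup J)\le b$, then $R\ge(h+1)^2$.*

**Proof:** No nonempty $U\subseteq S\triangle S'$ has $q(U\cap S)=q(U\cap S')$. Otherwise $S\triangle U$ and $S'\triangle U$ would have the same values as $S$ and $S'$. Their keys differ from those of $S$ and $S'$ by opposite nonzero vectors, so one of the entries would not be minimal. Taking $U=\{j\}$ gives the first claim.

Let $I_x$ and $J_y$ consist of the first $x$ items of $I$ and the first $y$ items of $J$. The sets $(I\setminus I_x)\cup J_y$, for $0\le x,y\le h$, are feasible. Suppose that two different pairs give the same value. Then
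$$q(I_{x'})-q(I_x)=q(J_{y'})-q(J_y).$$
All items have the same sign, so we may assume $x<x'$ and $y<y'$. Now $U=(I_{x'}\setminus I_x)\cup(J_{y'}\setminus J_y)$ contradicts the first paragraph. ∎

Let $k\ge16$ be an integer. For each type $a=1,2,3,4$ take $k$ items of weight $3k+a$ and profit $\pi_a=10k+8a-a^2$. Put $c_a=k(3k+a)$ and $b=c_4$.

Any $k+1$ items weigh more than $b$. A set of fewer than $k$ items has profit at most $(k-1)(10k+16)<k\pi_a-k$. If $k$ items of types $t_1,\dots,t_k$ fit in $c_a$, then $\sum_i(t_i-a)\le0$, and their profit is

$$k\pi_a+(8-2a)\sum_i(t_i-a)-\sum_i(t_i-a)^2\le k\pi_a-|\{i:t_i\neq a\}|. \tag{10}$$

Thus $P^\star(c_a)=k\pi_a$ and $P^\star\le11k^2$.

Suppose that $\epsilon\le1/(132k)$, so that $\epsilon P^\star\le k/12$. Suppose also that each $c_a$ is served by a candidate $X_a$, with entry $S_a$. Then $X_a$ has exactly $k$ items, and by (10) at most $k/12$ of them are not of type $a$. Two of these candidates therefore share at most $k/6$ items. So each $X_a$ has at least $k/2$ *private* items, which lie in none of the other three.

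Set aside a candidate whose initial segment is longest. The initial segments of the other three lie inside it and contain no private item. For these three, $S_a$ contains at least $k/2-1\ge2k/5$ private items. These items have $q_j\neq0$ by Lemma 3, so $h=\lceil k/5\rceil$ of them have a common sign. Two of the three entries agree in this sign. Since any $2h\le k$ items fit in $b$, Lemma 3 applies.

**Theorem 2** *For every integer $k\ge16$ there are an instance with $4k$ items and $b\le4k^2$, and four capacities, with the following property. If $\epsilon\le1/(132k)$, every Ibarra-Kim table serving these capacities has $R>k^2/25$. Hence the worst-case size of such tables, over instances with capacity at most $b$, is $\Omega(\min(b,1/\epsilon^2))$.*

Some requirement of this kind is needed, since for a single capacity one could simply put an optimal set first in the greedy order. One capacity does suffice if the class and scaled profit of item $j$ are computed from $p_j,w_j,b,\epsilon$ and the given $P_0$ alone, and the greedy order is by density, with ties broken by index.

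To see this, form four instances of capacity $b+1$ by adding one item of profit $P_0=k\pi_4$ and weight $b+1-c_a$. The same $P_0$ is valid for all four, so the original items are treated identically in each. For $\epsilon\le1/(264k)$, every acceptable solution contains the new item. Deleting it leaves a candidate for $c_a$, with error at most $k/12$, whose table part is a lightest set of its value. The proof above then applies.

### 4.2 Arbitrary item-by-item algorithms

We use the fully adaptive priority branching trees of [1]. An item is a triple $(j,p_j,w_j)$. The algorithm is told $n,b,\epsilon,P_0$ and builds a tree whose nodes record the items seen and the decisions made.

At each node the algorithm names a linear order of all conceivable items, and is shown the first unseen item of the instance in that order. It then creates a child accepting the item, a child rejecting it, both, or neither. These choices are arbitrary functions of what has been seen and decided on the path. The output is the best feasible set at depth $n$. The algorithm has *width* $W$ if no depth ever has more than $W$ nodes, even when $P_0$ is wrong. A randomized algorithm is a distribution over algorithms of width $W$.

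The algorithm of Section 3 belongs to this model. Its order depends only on $n,b,\epsilon,P_0$, and each node can recompute the table from the items seen.

Let $n=2k$ with $k$ even, and put
$$U=4k2^n,\qquad b=P_0=k(U+1)/2\le n^22^n.$$
Let $p_j=w_j$ be independent and uniform in $\{1,\dots,U\}$. All probabilities below refer to this distribution unless stated otherwise.

For a $k$-set $S$, put $\mu=\Pr[w(S)=b]$. Replacing $w_j$ by $U+1-w_j$ on half of $S$ shows that $\mu$ is the probability that two independent sums of $k/2$ weights agree. By the Cauchy-Schwarz inequality,

$$\mu\ge\frac{2}{kU}. \tag{11}$$

The *planted* distribution chooses a uniform $k$-set $S$ and then conditions on $w(S)=b$. If $\epsilon<1/b$, an acceptable solution must have weight exactly $b$. For a nonempty $S'\ne S$, the equations $w(S)=b$ and $w(S')=b$ are linearly independent, and so hold together with probability at most $U^{-2}$. The planted probability that a second solution exists is therefore at most $2^n/(U^2\mu)\le1/8$.

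Fix a deterministic algorithm of width $W$. The *$S$-path* is the path that accepts exactly the items of $S$. We use the following observation: until an item is shown on a path, that path is the same as it would be if the item were deleted.

Suppose that $w(S)=b$ and that the $S$-path reaches depth $n$. Let $j$ be the last item of $S$ on it. Let $i$ be the second last, shown at step $t$. Let $V$ be the set of values of $w_j$ for which item $j$ would not be shown in the first $t$ steps, the other weights being fixed. Put $\eta=1/(8k^4)$.

*Case 1: $|V|<\eta U$.* Fix $S,i,j,t$, and let $V'$ be the corresponding set for the first $t-1$ steps. Both $V'$ and the order named at step $t$ are determined by the weights other than $w_i,w_j$. The set $V$ is a final segment of $V'$ in that order. So $w_j$ lies in a set of at most $\eta U$ values determined by those other weights. The equation $w(S)=b$ then determines $w_i$. This has probability at most $\eta/U$. Summing over $i,j,t$, the planted probability of Case 1 is at most
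$$\frac{2k^3\eta}{U\mu}\le k^4\eta=\frac18.$$

*Case 2: $|V|\ge\eta U$.* Fix $S$ and $j$. Let $E_{S,j}$ be the event that, with item $j$ deleted, the $S$-path accepts all of $S\setminus\{j\}$, and that $|V|\ge\eta U$ at the step where it first does so. This event does not depend on $w_j$. So Case 2 occurs with last item $j$ with probability at most $\Pr[E_{S,j}]/U$.

Given $E_{S,j}$, a uniform $w_j$ lies in $V$ with probability at least $\eta$. The tree of the full instance then has a node whose accepted set is $S\setminus\{j\}$. A tree has at most $nW$ nodes other than the root, and each $(k-1)$-set arises from $k+1$ pairs $(S,j)$. Therefore
$$\eta\sum_{S,j}\Pr[E_{S,j}]\le(k+1)nW.$$
By (11), the planted probability of Case 2 is at most

$$\frac{(k+1)nW}{\eta U\mu\binom nk}\le\frac{8k^6(k+1)W}{\binom nk}. \tag{12}$$

If a randomized algorithm succeeds with probability at least $1/2$ on each instance, then some fixed outcome of its coins succeeds with planted probability at least $1/2$. For that outcome, (12) must be at least $1/4$. Using $\binom nk\ge2^n/(2k+1)$ we get $W\ge2^n/(192k^8)\ge2^n/n^8$.

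**Theorem 3** *Let $n$ be a positive multiple of $4$ and let $0\le\epsilon<1/(n^22^n)$. Suppose a randomized, fully adaptive priority branching algorithm achieves relative error $\epsilon$ with probability at least $1/2$ on every $n$-item subset-sum instance of capacity at most $n^22^n$. Then its width is at least $2^n/n^8$. Consequently, for any error $\epsilon>0$ and capacities at most $b$, the worst-case width is $\Omega(B/\log^{10}B)$ as $B=\min(b,1/\epsilon)\to\infty$.*

The last statement follows by taking the largest multiple $n$ of $4$ with $n^22^n<B$. Table 1 compares the bounds.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Ibarra-Kim tables serving all capacities, $b\ge1/\epsilon^2$ | $1/\epsilon^2$ (Theorem 2) | $1/\epsilon^2$ [9] |
| Branching algorithms, $b\le1/\epsilon$ | $b$ (Theorem 3) | $b$ (one entry per weight) |
| Branching algorithms, subset-sum, $b\ge1/\epsilon$ | $1/\epsilon$ (Theorem 3) | $1/\epsilon$ [8] |
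| Branching algorithms, KP, $b\ge1/\epsilon$ | $1/\epsilon$ (Theorem 3) | $1/\epsilon^{5/4}$ (Theorem 1) |

Table 1: Worst-case table sizes, omitting factors polylogarithmic in $b$ and $1/\epsilon$.

## 5 Remarks

The algorithm makes at most $n+r$ passes over the table. The scaling factors can be drawn at random as in Lemma 1, and redrawn if some item has no class. Counting real arithmetic, floor and exponential as unit operations, the expected time is $n\min(n,1/\epsilon)^{1/4}/\epsilon$, up to factors polylogarithmic in $n$, $b$ and $1/\epsilon$. This may be compared with the bound $\tilde O(n^{3/2}/\epsilon)$ of [2], which is the best of this form listed in [4]. For large $n$ the algorithm of [5] is faster.

Only the choice of classes uses the freedom to order the large items. If they arrive in an arbitrary order, take the single grid $K\mathbb Z$ with $K=G/(3\sqrt k)$. The total variance is again below $G^2/32$, and the table has $O(\sqrt k\,\ell^2/\epsilon)$ entries.

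Theorems 2 and 3 concern the models stated and are not lower bounds on general computation. We have not determined the exponent in the last row of Table 1.

## 6 Acknowledgments

Rounding in both directions was suggested by [11], and the use of several scaling factors is due to Chan [2]. Dyer [6] used the cancellation of unbiased rounding errors to shorten a knapsack table for counting. The choice of a neighbor in (7) follows Raghavan's method of pessimistic estimators [14]. The exchange at the start of Lemma 3 is the standard one from proximity arguments; see for example [13]. The use of subset-sum instances with a unique solution against branching algorithms comes from [1].
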